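\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\Cs}{C_{\rm s}}
\newcommand{\kind}{\kappa_{\rm ind}}

\begin{document}
\title{Feedback, Bell Locality and Source-Channel Separation for Finite-State Multiple Access Channels with Uncontrolled State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossy transmission of correlated i.i.d.\ finite-alphabet sources over a $K$-sender Finite-State Multiple Access Channel (FS-MAC) with time-invariant deterministic feedback is studied. We assume that the state is stationary, ergodic and not driven by the inputs, and that every sender has positive capacity without feedback. We characterize the largest factor, over all sources and distortion measures, by which the bandwidth of non-interactive source coding followed by channel coding exceeds that of joint coding. This factor is finite, and the factor saved by feedback is bounded, if and only if the feedback signals are Bell-local at every blocklength. Separation is always optimal if and only if the channel can be reproduced by orthogonal links that generate their own feedback and whose capacities add up to at most the sum capacity. The condition remains necessary when each source has its own distortion measure. It is single-letter for memoryless channels and undecidable for Markov channels. For an additive mod-$|\mathcal X|$ MAC of positive capacity, where lossless separation is optimal, the factor for individual distortion measures is exactly $K$.
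\end{abstract}

\section{Introduction}
Source-channel separation over the Multiple Access Channel (MAC) has a long history, and we first recall the parts of it that bear on this work. Cover, El Gamal and Salehi showed in \cite{CES} that separation can be suboptimal for correlated sources. Ray et al.\ gave a sufficient condition for lossless separation in \cite{Ray}. Lapidoth and Tinguely showed that lossy separation fails on the Gaussian MAC \cite{LT}, and G\"uler, G\"und\"uz and Yener found source structures for which it holds \cite{GGY}.

In \cite{PWC}, Permuter, Weissman and Chen studied the Finite-State MAC (FS-MAC) in which each encoder is fed back a time-invariant function of the output. For the additive mod-$|\mathcal X|$ MAC they showed that feedback leaves the capacity region unchanged and that lossless separation is optimal. They noted that the second conclusion fails with distortion, by an example of Nazer and Gastpar \cite{NG} in which the receiver wants a function of both sources.

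In \cite{XL}, Xiao and Luo proved lossy separation for orthogonal MACs. Tian, Chen, Diggavi and Shamai \cite{Tian}, using ideas of Koetter, Effros and M\'edard \cite{KEM}, extended this to networks of orthogonal links. They also proved separation over general memoryless channels for independent sources, each with its own distortion measure and destination.

In this work we determine the FS-MACs with uncontrolled state, and the feedback functions, for which separation is optimal for all i.i.d.\ sources and all bandwidth ratios. We also find the worst-case loss when it is not. Separation here means a non-interactive distributed source code followed by a channel code, which may use the feedback. For memoryless channels the criterion is single-letter, although it concerns a distributed rate-distortion region and a feedback capacity region, neither of which we need to evaluate.

Our starting point is MAC simulation with independent inputs, as developed by Kurri et al.\ \cite{Kurri} and by Nema, Sreekumar and Berta \cite{Nema}. With no memory, no feedback, and distortion measures that involve all the sources, our formula is a short step from their results. Two further ideas are needed in general.
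\begin{enumerate}
\item A separated system is not obliged to imitate the feedback. We force each source encoder to nearly determine its own feedback sequence, by asking for one entry of a random table indexed by that sequence. The estimate is the usual one for the index function \cite{KNR}. This is how Bell locality \cite{Bell} enters. That nonlocal correlations can help in communication complexity is known \cite{Brukner,vanDam}.
\item With individual distortion measures the sources must be correlated, by \cite{Tian}. We correlate them by hiding data in a long list of decoys. A Shearer-type inequality, of the kind used in \cite{GKR}, shows that the descriptions remain nearly independent.
\end{enumerate}
Both ideas require a converse that tolerates a little dependence. We obtain one by the wringing method of Dueck \cite{Dueck} and Ahlswede \cite{Ahl}.

Section \ref{s_model} sets up the problem, and Section \ref{s_prel} develops the tools. The main results are proved in Sections \ref{s_general} and \ref{s_ind}. Section \ref{s_app} applies them to the gain from feedback, to Markov channels and to the additive MAC.

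\section{Channel Model}\label{s_model}
There are $K\ge2$ senders and one receiver. All alphabets are finite and logarithms are in base 2. Boldface denotes a tuple indexed by the senders, e.g., $\bm x_i=(x_{1i},\dots,x_{Ki})$, and the subscript $-l$ omits sender $l$. The state process $\{S_i\}$ is stationary and ergodic, is independent of the sources, and is not driven by the inputs. Thus the causally conditioned law of the channel is
\begin{equation}\label{e_channel}
P(y^n\|\bm x^n)=\E\prod_{i=1}^nP(y_i|\bm x_i,S_{i-1}).
\end{equation}
This includes the Markov channels of \cite[Theorem 3]{PWC}. The channel is {\it memoryless} if the states are i.i.d. Encoder $l$ observes $z_{li}=f_l(y_i)$ with unit delay. By stationarity, a code that is started at a later time and ignores earlier feedback has the same law as when started at time 1.

Let $\cC$ be the capacity region with the given feedback, for independent messages and average error, and let $\cC^0\subseteq\cC$ be the region without feedback. Both are compact, convex and closed under decreasing coordinates. {\it We assume throughout that $\cC^0$ contains a point with all coordinates positive.} Let $\Cs$ and $\Cs^0$ be the two sum capacities.

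A {\it problem} consists of an i.i.d.\ source $\bm U=(U_1,\dots,U_K)$, a reconstruction alphabet, and finitely many distortion measures $d_j(\bm u,\hat u)$. We allow negative values, since a constant may be added. The problem is {\it individual} if $\hat u=(\hat u_1,\dots,\hat u_K)$ and the measures are $d_l(u_l,\hat u_l)$, $l=1,\dots,K$.

A $(k,n)$ {\it joint code} has encoders $x_{li}(u_l^k,z_l^{i-1})$, $i\le n$, and a decoder $\hat u^k(y^n)$. A vector $D$ of expected per-letter distortions is {\it attainable at ratio $b$} if some sequence of joint codes has $\limsup n/k\le b$ and limiting distortions at most $D$.

A {\it source code} has encoders $M_l=M_l(U_l^k)$ and a decoder $\hat u^k(\bm M)$. The rate-distortion region $\cR(D)$ consists of the vectors $\bm R$ such that, for every $\epsilon>0$, some source code has rates at most $R_l+\epsilon$ and distortions at most $D_j+\epsilon$. If $\cR(D)$ meets $b\,\cC$, then separate coding attains $D$ at ratio $b$. (Independent random cyclic shifts make the indices $M_l$ independent and uniform, and good shifts can then be fixed.)

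The {\it price of separation} $\kappa$ is the infimum of all $t\ge1$ such that, for every problem and every $b$,
\begin{equation}\label{e_price}
D\text{ attainable at ratio }b\quad\Longrightarrow\quad\cR(D)\cap tb\,\cC\ne\emptyset .
\end{equation}
Here $\inf\emptyset=\infty$. Restricting to individual problems defines $\kind\le\kappa$. The set $\{(\bm R,D):\bm R\in\cR(D)\}$ is closed and $\cC$ is compact. Hence a finite infimum is attained, and it suffices to check (\ref{e_price}) for single codes with $b=n/k$. Separation is optimal for all problems exactly when $\kappa=1$.

\section{Preliminaries}\label{s_prel}
\subsection{Code-trees and local models}
As in \cite{Kramer,PWC}, a {\it code-tree} $a_l$ of depth $n$ is a sequence of maps $z_l^{i-1}\mapsto x_{li}$, $i\le n$. Let $W_n(y^n,\bm z^n|\bm a)$ be the channel from the $K$ code-trees to the output and feedback sequences. The inputs of $W_1$ are ordinary letters.

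A {\it local model} of a channel $W(y,\bm z|\bm a)$ is a representation
\begin{equation}
W(y,\bm z|\bm a)=\sum_{q,\bm b}P(q)\Big(\prod_{l}P(b_l|a_l,q)\,1\{z_l=\zeta_l(b_l,q)\}\Big)P(y|\bm b,q),
\end{equation}
where $Q$ and the $B_l$ are finite and the $\zeta_l$ are functions. It consists of $K$ orthogonal links with a common state $Q$, and each link produces its own feedback. Its {\it cost} is the vector $\bm c$ of link capacities
\[
c_l=\max_{p(a_l)}I(A_l;B_l|Q),
\]
where $A_l$ is independent of $Q$.

The feedback is {\it Bell-local at blocklength $n$} if
\begin{equation}\label{e_bell}
W_n(\bm z^n|\bm a)=\sum_qP(q)\prod_lP(z_l^n|a_l,q)
\end{equation}
for some finite $Q$. By enlarging $Q$, the factors may be taken to be deterministic.

\begin{lemma}\label{l_local}
(i) $W_n$ has a local model if and only if (\ref{e_bell}) holds. In that case it has one with $c_l\le n\log(|\mathcal X_l||\mathcal Z_l|)$.

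(ii) If the channel is memoryless and $W_1$ has a local model of cost $\bm c$, then $W_n$ has one of cost at most $n\bm c$.
\end{lemma}
\begin{IEEEproof}
(i) Summing a local model over $y^n$ gives (\ref{e_bell}). Conversely, draw $Z_l^n$ as in (\ref{e_bell}), read $X_l^n$ off the tree along $Z_l^n$, and let $B_l=(X_l^n,Z_l^n)$. Under $W_n$, the law of $Y^n$ given $(\bm a,\bm z^n)$ is proportional to $P(y^n\|\bm x^n)$ on the sequences $y^n$ consistent with $\bm z^n$. It therefore depends only on $\bm b$.

(ii) Draw $Q^n$ i.i.d.\ and use the model letter by letter, with sender $l$ following its tree along $Z_{li}=\zeta_l(B_{li},Q_i)$. This reproduces $W_n$, and the senders act independently given $Q^n$. Moreover,
$I(A_l;B_l^n,Q^n)\le\sum_iI(X_{li};B_{li},Q_i)\le nc_l$.
\end{IEEEproof}

\subsection{Tests}
A {\it test} consists of strictly positive pmfs $p_l(a_l)$ and a real score $\phi(\bm a,y,\bm z)$ on finite alphabets. We call $y$ the answer and $z_l$ the $l$th label, and write $\|\phi\|=\max|\phi|$. A test without labels is {\it plain}. For positive weights $\bm\mu$, the test is {\it $\bm\mu$-sound} if
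\begin{equation}\label{e_sound}
\E\phi(\bm A,Y,\bm Z)\le\sum_l\mu_lI(A_l;B_l)
\end{equation}
whenever the pairs $(A_l,B_l)$ are mutually independent, $A_l\sim p_l$, each $Z_l$ is a function of $B_l$, and $Y$ is a function of $\bm B$. Its {\it value} on a channel $W$ is the mean score under $\prod_lp_l(a_l)\,W(y,\bm z|\bm a)$.

\begin{lemma}\label{l_dual}
(i) Any local model of $W$ can be replaced by one of no larger cost whose alphabet sizes are bounded in terms of those of $W$.

(ii) Let $\mathcal D\subset\mathbb R_+^K$ be nonempty, compact, convex and closed under decreasing coordinates. If $W$ has no local model with cost in $\mathcal D$, then for some $\bm\mu$ there is a $\bm\mu$-sound test whose value on $W$ exceeds $\max_{\bm c\in\mathcal D}\bm\mu\cdot\bm c$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal M$ be the set of pairs $(W',\gamma)$ with the following property. The channel $W'$ has the alphabets of $W$, the $\gamma_l(a_l)$ are real numbers, and some local model of $W'$ and some pmfs $r_l(b_l|q)$ satisfy
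\[
\sum_qP(q)\,\KL\big(P(\cdot|a_l,q)\,\|\,r_l(\cdot|q)\big)\le\gamma_l(a_l)\quad\text{for all }l,a_l.
\]
Such a model has $c_l\le\max_{a_l}\gamma_l(a_l)$. Conversely, the capacity-achieving output distribution allows $\gamma_l\equiv c_l$ \cite[Theorem 4.5.1]{Gal}. The set $\mathcal M$ is nonempty, and it is convex because models can be mixed through $Q$.

Fix $q$ and $l$, and discard symbols of probability zero. Attach to each $b_l$ its ratios $\ell(a_l)=P(b_l|a_l,q)/r_l(b_l|q)$, its label and its output kernel. With these held fixed, the following are linear in $r_l(\cdot|q)$: the channel given $q$, the sums $\sum_{b_l}r_l\ell(a_l)$, and the divergences $\sum_{b_l}r_l\ell(a_l)\log\ell(a_l)$. Their number depends only on the alphabets of $W$. By Carath\'eodory's theorem they are preserved by a pmf $r_l(\cdot|q)$ of bounded support. Apply this to each $q$ and $l$ in turn, and then apply the same argument to $P(q)$. This proves (i). It also shows that $\mathcal M$ is closed, since the parameters now range over a compact set and divergence is lower semicontinuous.

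For (ii), the compact convex set $\{(W,\gamma):\gamma_l\equiv c_l,\ \bm c\in\mathcal D\}$ is disjoint from $\mathcal M$. Hence some functional
\[
\sum_{\bm a,y,\bm z}\psi(\bm a,y,\bm z)W'(y,\bm z|\bm a)-\sum_{l,a_l}w_l(a_l)\gamma_l(a_l)
\]
is at most zero on $\mathcal M$ and positive on that set. The constant term has been absorbed in $\psi$. Since $\gamma$ may be increased within $\mathcal M$, we have $w\ge0$. Since $\gamma\ge0$ on $\mathcal M$ and $\mathcal D$ is compact, we may increase $w$ slightly to make it positive.

Put $\mu_l=\sum_{a_l}w_l(a_l)$, $p_l=w_l/\mu_l$ and $\phi=\psi/\prod_lp_l$. Random variables as in (\ref{e_sound}) form a local model of some $W'$, with constant $Q$. Taking $r_l$ to be the law of $B_l$ gives (\ref{e_sound}). Positivity of the functional gives the claim about the value.
\end{IEEEproof}

\subsection{Nearly independent descriptions}
We measure dependence by $\Delta(\bm E|\Omega)=\sum_lH(E_l|\Omega)-H(\bm E|\Omega)\ge0$. If each $\xi_l$ is a function of $E_l$, the chain rule gives
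\begin{equation}\label{e_chain}
\Delta(\bm E|\Omega)\ge\Delta(\bm\xi|\Omega)+\Delta(\bm E|\Omega,\bm\xi).
\end{equation}
Also $\Delta(\bm E)=I(E_l;\bm E_{-l})+\Delta(\bm E_{-l})$. The next lemma collects two standard facts.

\begin{lemma}\label{l_facts}
(i) Let $G_1,\dots,G_m$ be independent. Then $\sum_jI(E;G_j)\le I(E;G^m)$. If a random set $\mathcal J$ is independent of $(E,G^m)$ and contains each index with probability $1/L$, then $I(E;G_{\mathcal J},\mathcal J)\le I(E;G^m)/L$.

(ii) If an event has probability $\beta$ under $P_{EG}$ and at most $\alpha$ under $P_EP_G$, then $I(E;G)\ge\beta\log(1/\alpha)-1$.
\end{lemma}
\begin{IEEEproof}
Put $\iota_j=I(E,G^{j-1};G_j)$. By independence, $\sum_j\iota_j=I(E;G^m)$ and $I(E;G_s)\le\sum_{j\in s}\iota_j$ for every fixed set $s$. This gives (i). Part (ii) is data processing for divergence.
\end{IEEEproof}

The following lemma is the main technical tool. It extends (\ref{e_sound}) to blocks and to dependent senders.

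\begin{lemma}\label{l_robust}
For every $\bm\mu$-sound test and every $\epsilon>0$ there is a constant $\Gamma$, independent of $k$, with the following property. Let $E_l=(A_l^k,B_l)$, $l=1,\dots,K$, have any joint law in which each $A_l^k$ is i.i.d.\ with pmf $p_l$. Let $Z_l^k$ be a function of $B_l$, and $Y^k$ a function of $\bm B$. Then
\begin{equation}\label{e_robust}
\sum_{i=1}^k\E\phi(\bm A_i,Y_i,\bm Z_i)\le\sum_l\mu_lI(A_l^k;B_l)+k\epsilon+\Gamma\Delta(\bm E).
\end{equation}
\end{lemma}
\begin{IEEEproof}
It suffices to find $\delta>0$ such that (\ref{e_robust}) holds without its last term whenever $\Delta(\bm E)\le k\delta$. The choice $\Gamma=\|\phi\|/\delta$ then covers the other case.

For pairs $\xi_l=(\pi_l,z_l)$, where $\pi_l$ is a pmf of $a_l$, define
\[
\Psi(\bm\xi)=\max_y\sum_{\bm a}\Big(\prod_l\pi_l(a_l)\Big)\phi(\bm a,y,\bm z)-\sum_l\mu_l\KL(\pi_l\|p_l).
\]
This is a continuous function on a compact set, because the $p_l$ are positive.

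{\it Step 1: posteriors.} Let $\pi_{li}$ be the law of $A_{li}$ given $(B_l,A_l^{i-1})$, and let $\xi_{li}=(\pi_{li},Z_{li})$, a function of $E_l$. The chain rule gives $\sum_i\E\KL(\pi_{li}\|p_l)=I(A_l^k;B_l)$ and
\[
\sum_i\E\KL\Big(P_{\bm A_i|\bm B,\bm A^{i-1}}\Big\|\prod_l\pi_{li}\Big)=\sum_lH(A_l^k|B_l)-H(\bm A^k|\bm B)=\Delta(\bm E)-\Delta(\bm B)\le k\delta .
\]
The answer and the labels are functions of $\bm B$. Pinsker's inequality, in the form $\|P-P'\|_1\le\sqrt{2\KL(P\|P')}$, and Jensen's inequality therefore yield
\begin{equation}\label{e_step1}
\sum_i\E\phi(\bm A_i,Y_i,\bm Z_i)-\sum_l\mu_lI(A_l^k;B_l)\le\sum_i\E\Psi(\bm\xi_i)+k\|\phi\|\sqrt{2\delta}.
\end{equation}

{\it Step 2: independent posteriors.} Let $\xi_1,\dots,\xi_K$ be independent and finitely valued, with $\E\pi_l=m_l$. If $m_l=p_l$ for all $l$, then $\E\Psi(\bm\xi)\le0$. This is (\ref{e_sound}) with $B_l=\xi_l$ and $A_l$ drawn from $\pi_l$.

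In general, let $p_{\min}=\min_{l,a_l}p_l(a_l)$ and $t_l=\min\{1,\|m_l-p_l\|_1/p_{\min}\}$. Then $(1-t_l)m_l\le p_l$ coordinatewise. So the mean $p_l$ is restored by replacing $\xi_l$, independently and with probability $t_l$, by a suitable constant. With $\rho=2\|\Psi\|/p_{\min}$, we obtain
\begin{equation}\label{e_step2}
\E\Psi(\bm\xi)\le\rho\sum_l\|m_l-p_l\|_1 .
\end{equation}

{\it Step 3: wringing.} Fix $\eta>0$. Quantize each $\pi_l$ to a finite set, so finely that $\|\bar\pi_l-\pi_l\|_1\le\eta$ and $|\Psi(\bar{\bm\xi})-\Psi(\bm\xi)|\le\eta$. Let $N_\eta$ be the number of values of $\bar{\bm\xi}$.

Start with a constant $\Omega$. As long as some $i$ has $\Delta(\bar{\bm\xi}_i|\Omega)>\sqrt\delta$, append $\bar{\bm\xi}_i$ to $\Omega$. By (\ref{e_chain}), each step lowers $\Delta(\bm E|\Omega)$ by more than $\sqrt\delta$, so there are at most $k\sqrt\delta$ steps. At the end,
\[
\Delta(\bar{\bm\xi}_i|\Omega)\le\sqrt\delta\ \text{ for all }i,\qquad H(\Omega)\le k\theta,\qquad\theta=\sqrt\delta\log N_\eta .
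\]
Comparing $\pi_{li}$ with the law of $A_{li}$ given $(B_l,A_l^{i-1},\Omega)$, we get
\[
\E\big\|\E[\pi_{li}|\Omega]-p_l\big\|_1\le\sqrt{2I(A_{li};\Omega|B_l,A_l^{i-1})}+\sqrt{2I(A_{li};\Omega)} .
\]
Each of the two informations sums over $i$ to at most $H(\Omega)$. The average of the left side over $i$ is thus at most $2\sqrt{2\theta}$.

Given $\Omega$, replace the law of $\bar{\bm\xi}_i$ by the product of its marginals, and apply Pinsker's inequality and (\ref{e_step2}). This gives
\[
\frac1k\sum_i\E\Psi(\bm\xi_i)\le\eta+\sqrt2\,\|\Psi\|\,\delta^{1/4}+\rho K\big(\eta+2\sqrt{2\theta}\big).
\]
Substitute this in (\ref{e_step1}), and choose first $\eta$ and then $\delta$ small enough.
\end{IEEEproof}

\section{General Distortion Measures}\label{s_general}
Define
\begin{equation}
\kappa_n=\inf\{t\ge1:\ W_n\text{ has a local model with cost in }tn\,\cC\}.
\end{equation}

\subsection{Upper Bound}
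We use the Berger--Tung inner bound in its form without binning \cite{Berger,HK}. Let $Q$ be independent of $\bm U$, let $P(\bm b|\bm u,q)=\prod_lP(b_l|u_l,q)$, and let $D_j=\E d_j(\bm U,\hat u(\bm B,Q))$. Then the rates $R_l=I(U_l;B_l|Q)$ belong to $\cR(D)$.

\begin{lemma}\label{l_upper}
({\it Upper bound.}) $\kappa\le\liminf_{N\to\infty}\kappa_N$.
\end{lemma}
\begin{IEEEproof}
Let $t>\liminf\kappa_N$, and take a $(k,n)$ joint code with distortions $D$. For infinitely many $N$, the channel $W_N$ has a local model with cost $\bm c\in tN\cC$. Concatenate $j=\lfloor N/n\rfloor$ copies of the code and pad to length $N$. The distortions are still $D$, and the tree $A_l$ is a function of $U_l^{jk}$.

Apply the inner bound to the super-symbols $U_l^{jk}$, with the links of the model as test channels. The kernel $P(y^N|\bm b,q)$ is a finite mixture of functions, and the choice among them can be added to $Q$. It follows that $\bm c/(jk)$ lies in $\cR(D)\cap\frac{tN}{jk}\cC$. Now let $N\to\infty$.
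\end{IEEEproof}

\subsection{Lower Bound}
A test with labels is not yet a distortion measure, because a distortion measure cannot require that encoder $l$ know $Z_l$. The next lemma removes the labels with an arbitrarily small loss per channel use.

\begin{lemma}\label{l_table}
({\it Removing the labels.}) Suppose that a $\bm\mu$-sound test has value $v>nr$ on $W_n$. Then there are a plain $\bm\mu$-sound test and, for its independent sources, a $(1,N)$ joint code whose mean score exceeds $Nr$.
\end{lemma}
\begin{IEEEproof}
Fix $\epsilon>0$ with $v-3\epsilon>nr$, and take $\Gamma$ from Lemma \ref{l_robust}. Let $\ell_l$ be the logarithm of the number of values of the $l$th label. Put $\Gamma_1=\Gamma+\max_l\mu_l$ and $\Gamma_2=4\Gamma_1\sum_l\ell_l$.

The new $l$th source is $(A_l^k,T_l)$. Here $A_l^k$ is i.i.d.\ with pmf $p_l$, and $T_l$ is an independent table of fair bits, one for each sequence $z_l^k$ of labels. The new answer is $(y^k,\bm z^k,\hat{\bm t})$, with one bit $\hat t_l$ per sender. The new score is
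\[
\phi'=\sum_{i=1}^k\phi(\bm a_i,y_i,\bm z_i)-k\Gamma_2\,1\{\hat t_l\ne T_l(z_l^k)\text{ for some }l\}-2k\epsilon .
\]

{\it The code.} Each sender concatenates its $k$ code-trees. It then knows its label sequence $Z_l^k$ from the feedback, and it sends the bit $T_l(Z_l^k)$ in $m$ further channel uses. These $K$ bits are fair, independent, and independent of the states. We can therefore fix $m$, independently of $k$, so that $\Gamma_2$ times the error probability is at most $\epsilon$. The mean score is at least $k(v-3\epsilon)$. For large $k$ this exceeds $Nr$, where $N=kn+m$.

{\it Soundness.} Let the triples $(A_l^k,T_l,B_l)$ be independent, and let the answer be a function of $\bm B$. Put $c_l=I(A_l^k,T_l;B_l)$, and let $\lambda$ be the probability that some $\hat T_l$ is wrong. Since $\phi'\le k\|\phi\|$, we may assume $c_l\le k\|\phi\|/\mu_l$.

Let $\Lambda_l(B_l)$ be the set of sequences $z_l^k$ for which some value of $T_l(z_l^k)$ has probability at least $3/4$ given $B_l$. Such a bit has conditional entropy below $5/6$. By Lemma \ref{l_facts}(i), $\E|\Lambda_l|\le6c_l$.

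Given $\bm B$, the answer is fixed and the law of $T_l$ depends only on $B_l$. Hence $\Pr(Z_l^k\notin\Lambda_l)\le4\lambda$, and
\begin{equation}\label{e_list}
H(Z_l^k|B_l)\le1+\log(1+6c_l)+4\lambda k\ell_l .
\end{equation}
Apply Lemma \ref{l_robust} to the enlarged descriptions $B_l'=(B_l,Z_l^k)$. We have $I(A_l^k;B_l')\le c_l+H(Z_l^k|B_l)$, and the dependence $\Delta$ of the pairs $(A_l^k,B_l')$ is at most $\sum_lH(Z_l^k|B_l)$. By (\ref{e_list}),
\[
\sum_i\E\phi(\bm A_i,Y_i,\bm Z_i)\le\bm\mu\cdot\bm c+k\epsilon+\Gamma_1\sum_lH(Z_l^k|B_l)\le\bm\mu\cdot\bm c+k\epsilon+k\Gamma_2\lambda+O(\log k).
\]
The last term is uniform over the descriptions. Thus $\E\phi'\le\bm\mu\cdot\bm c$ for large $k$.
\end{IEEEproof}

\subsection{The Price of Separation}
\begin{theorem}\label{t_price}
({\it Price of separation.}) For every channel and feedback as in Section \ref{s_model},
\[
\kappa=\sup_n\kappa_n=\lim_{n\to\infty}\kappa_n .
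\]
If the channel is memoryless, then $\kappa=\kappa_1$.
\end{theorem}
\begin{IEEEproof}
Let $1\le t<\kappa_n$. Apply Lemma \ref{l_dual} to $W_n$ and $tn\,\cC$, and then apply Lemma \ref{l_table}. We obtain a plain $\bm\mu$-sound test $\phi$ and a $(1,N)$ joint code with mean score $v>tN\max_{\bm R\in\cC}\bm\mu\cdot\bm R$.

Take the sources of this test and the distortion measure $-\phi$. For a source code of length $k$ and rates $\bm R$, soundness at each letter gives
\[
\sum_i\E\phi(\bm A_i,\hat Y_i)\le\sum_l\mu_l\sum_iI(A_{li};M_l)\le k\,\bm\mu\cdot\bm R .
\]
So $\cR(-v)$ misses $tN\cC$. Hence $\kappa\ge\kappa_n$ for every $n$, and Lemma \ref{l_upper} completes the first claim. In the memoryless case $\kappa_n\le\kappa_1$, by Lemma \ref{l_local}(ii).
\end{IEEEproof}

\section{Individual Distortion Measures}\label{s_ind}
The distortion measure used above depends on all the sources. We now show that the classical individual problems already detect every channel on which separation fails.

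\begin{theorem}\label{t_sep}
({\it When separation is optimal.}) For every channel and feedback as in Section \ref{s_model}, the following are equivalent.
\begin{enumerate}
\item[(a)] Separation is optimal for all problems, i.e., $\kappa=1$.
\item[(b)] Separation is optimal for all individual problems, i.e., $\kind=1$.
\item[(c)] For every $n$, $W_n$ has a local model with $\sum_lc_l\le n\Cs$.
\end{enumerate}
When they hold, $\cC$ is a product of intervals. For a memoryless channel they are also equivalent to
\begin{enumerate}
\item[(d)] $W_1$ has a local model with $\sum_lc_l\le\max_{p(x_1)\cdots p(x_K)}I(\bm X;Y)$,
\end{enumerate}
and they imply $\cC=\cC^0$.
\end{theorem}
By Lemma \ref{l_dual}(i), condition (d) is single-letter with bounded alphabets. Clearly (a) implies (b). The other implications are proved below.

\subsection{Necessity: (b) implies (c)}
Suppose that (c) fails for some $n$. Apply Lemma \ref{l_dual} with $\mathcal D=\{\bm c\ge0:\sum_lc_l\le n\Cs\}$, divide the score by $\max_l\mu_l$, and apply Lemma \ref{l_table}. We obtain a plain test $\phi$ that is sound with all weights equal to 1, and a $(1,N)$ joint code with mean score
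\begin{equation}\label{e_gap}
v=N\Cs+2\epsilon,\qquad\epsilon>0 .
\end{equation}
Choose $\bm R^*\in\cC$ with sum $\Cs$, and number the senders so that $R_2^*>0$. We construct an individual problem for each large integer $\nu$. The symbols $o(1)$ and $O(\cdot)$ refer to $\nu\to\infty$, with the test fixed.

{\it The sources.} Let $A_l\sim p_l$, and let $F_l$ be uniform on a set $\mathcal F_l$ of size $\lfloor2^{\nu R_l^*}\rfloor$, all independent. Then $H(\bm F)=\nu\Cs-o(1)$. We call $F_2$ the {\it tag}. Put
\[
U_l=(A_l,F_l)\quad(l\ge2),\qquad U_1=(A_1,F_1,\Lambda).
\]
Here $\Lambda$ is a list of $L=\nu^2$ entries. The entry at a uniformly random position $J$ is $\bm U_{-1}$. The other entries, the {\it decoys}, are independent copies of $\bm U_{-1}$. Thus the entries are i.i.d., and $J$ is independent of $U_1$.

{\it The distortion measures.} For $l\ge2$, let $d_l=1\{\hat f_l\ne f_l\}$. The first reconstruction is $(\hat f_1,\hat\tau,\hat y)$, and
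\[
d_1=\nu^2\,1\{\hat f_1\ne f_1\}-\tilde\phi .
\]
If no entry of the list has tag $\hat\tau$, then $\tilde\phi=-\|\phi\|$. Otherwise $\tilde\phi=\phi(a_1,\bm a_{-1}',\hat y)$, where $\bm a_{-1}'$ is taken from the first such entry. Note that $d_1$ depends on the sources only through $u_1$.

{\it Joint coding.} Use the $(1,N)$ code on each source letter, send the $F_l$ by a long channel code, and let $\hat\tau$ be the decoded tag. A decoy shares the true tag with probability at most $L/|\mathcal F_2|=o(1)$. So $D_1=-v+o(1)$ and $D_2=\dots=D_K=0$ are attainable at ratio $N+\nu$.

Assume (b). Then for each $\nu$ some source code, of some length $k$, comes within $\nu^{-2}$ of these distortions and has sum rate at most $(N+\nu)\Cs+\nu^{-2}$. We derive a contradiction in three steps.

{\it Step 1: little rate remains after $\bm F$.} Each $F_l$ is decoded with average symbol error probability $O(\nu^{-2})$. Since $\log|\mathcal F_l|=O(\nu)$, Fano's inequality gives $H(\bm F^k|\bm M)=k\,o(1)$. Hence
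\begin{equation}\label{e_rest}
H(\bm M|\bm F^k)=H(\bm M)+H(\bm F^k|\bm M)-H(\bm F^k)\le k\,(N\Cs+o(1)).
\end{equation}

{\it Step 2: decoys are rarely named.} Let $\Theta_i$ be the tuple of decoy tags at letter $i$, and let $\beta_i$ be the probability that $\hat\tau_i$ occurs in it. The $\Theta_i$ are independent of each other and of $\bm F^k$. By both parts of Lemma \ref{l_facts},
\[
\sum_i\Big(\beta_i\log\frac{|\mathcal F_2|}{L}-1\Big)\le I(\Theta^k;\bm M,\bm F^k)\le H(\bm M|\bm F^k).
\]
By (\ref{e_rest}), the average of the $\beta_i$ is $O(1/\nu)$. When $\hat\tau_i$ is not a decoy tag, $\tilde\phi_i\le\phi(\bm A_i,\hat Y_i)$. Since $\tilde\phi\ge-d_1$, we conclude that
\begin{equation}\label{e_score}
\sum_i\E\phi(\bm A_i,\hat Y_i)\ge k\,(v-o(1)).
\end{equation}

{\it Step 3: the descriptions are nearly independent.} Let $B_l=(M_l,F_l^k)$ and $E_l=(A_l^k,B_l)$. The variables $E_2,\dots,E_K$ are independent. Apply Lemma \ref{l_facts}(i) to the $kL$ list entries, with the random set given by $J^k$. This yields
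\[
\Delta(\bm E)\le I(E_1;\bm U_{-1}^k)\le\frac{I(E_1;\Lambda^k)}{L}\le\frac{H(M_1)}{L}=k\,O(1/\nu).
\]
Since $\Delta(\bm B)\le\Delta(\bm E)$, it follows from (\ref{e_rest}) that
\[
\sum_lI(A_l^k;B_l)\le\sum_lH(M_l|F_l^k)=H(\bm M|\bm F^k)+\Delta(\bm B)\le k\,(N\Cs+o(1)).
\]
The constant in Lemma \ref{l_robust} depends on neither $k$ nor $\nu$. That lemma and (\ref{e_score}) give $v\le N\Cs+\epsilon+o(1)$, which contradicts (\ref{e_gap}).\hfill$\blacksquare$

\subsection{Sufficiency: (c) implies (a)}
Let $\bm c^{(n)}$ be the costs in (c), and let $C_l=\max_{\bm R\in\cC}R_l>0$. Run reliable channel codes of rates $\bm R$ through the local models. The pairs $(M_l,B_l)$ are independent given $Q$, so
\[
nR_l-o(n)\le I(M_l;\bm B,Q)=I(M_l;B_l|Q)\le c_l^{(n)} .
\]
Hence $\liminf c_l^{(n)}/n\ge C_l$. On the other hand, $\sum_lc_l^{(n)}/n\le\Cs\le\sum_lC_l$. It follows that $\Cs=\sum_lC_l$, that $\cC=\prod_l[0,C_l]$, and that $c_l^{(n)}/n\to C_l$. Therefore $\kappa_n\to1$, and Theorem \ref{t_price} gives (a).\hfill$\blacksquare$

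\subsection{Memoryless channels}
The maximum in (d) is $\Cs^0\le\Cs$, so (d) implies (c) by Lemma \ref{l_local}(ii).

Conversely, assume (c) and take a local model of $W_1$ with $\sum_lc_l\le\Cs$. Run reliable feedback codes of sum rate $R$ through it, letter by letter, and let $O_i=(\bm B_i,Q_i)$. Then $O^{i-1}-\bm X_i-O_i-Y_i$ is a Markov chain, and $I(\bm X_i;O_i)\le\sum_lc_l\le\Cs$. Thus
\[
nR-o(n)\le I(\bm M;O^n)=\sum_iI(\bm X_i;O_i|O^{i-1})\le n\Cs-\sum_iI(O^{i-1};O_i).
\]
The likelihood of $O^{i-1}$ is a product of functions of the individual messages. The inputs $X_{li}$ are therefore independent given $O^{i-1}$, and
\[
nR-o(n)\le\sum_iI(\bm X_i;Y_i)=\sum_i\big[I(\bm X_i;Y_i|O^{i-1})+I(O^{i-1};Y_i)\big]\le n\Cs^0+\sum_iI(O^{i-1};O_i).
\]
Adding the two bounds and letting $R\to\Cs$ gives $\Cs=\Cs^0$, which proves (d). The only point of the box $\cC$ with sum $\Cs$ is its corner. So the corner lies in $\cC^0$, and $\cC=\cC^0$.\hfill$\blacksquare$

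\section{Applications}\label{s_app}
We draw three conclusions.
\begin{enumerate}
\item Feedback saves at most a bounded factor in bandwidth if and only if it is Bell-local.
\item For Markov channels, no algorithm decides whether separation is optimal.
\item On the additive mod-$|\mathcal X|$ MAC, the price for individual distortion measures is $K$.
\end{enumerate}

\subsection{The gain from feedback}
Let $g$ be the infimum of all $t$ such that, in every problem, whatever is attainable at ratio $b$ with feedback is attainable at ratio $tb$ without it.

\begin{theorem}\label{t_bell}
({\it Dichotomy.}) For every channel and feedback as in Section \ref{s_model}, if the feedback is Bell-local at every blocklength, then $g$ and $\kappa$ are finite. Otherwise $g=\kappa=\infty$ and $\kind>1$. For a memoryless channel it suffices to check blocklength 1.
\end{theorem}
\begin{IEEEproof}
The claims about $\kappa$ follow from Lemma \ref{l_local} and Theorem \ref{t_price}, and the claim about $\kind$ follows from Theorem \ref{t_sep}. In particular, the price $\kappa^0$ of the channel without feedback is finite. Choose $\rho$ with $\cC\subseteq\rho\,\cC^0$. The definitions give $g\le\rho\kappa$ and $\kappa\le\max\{1,g\}\kappa^0$.
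\end{IEEEproof}

Under (\ref{e_bell}), the law of $Z_l^n$ depends only on $a_l$. So perfect feedback to even one encoder always falls in the second case. That case also occurs when the encoders cannot signal to each other at all. Take binary inputs and
\begin{equation}\label{e_box}
Y=(Z_1,Z_2),\qquad Z_1=G,\qquad Z_2=G\oplus X_1X_2\oplus V,
\end{equation}
where $G$ is a fair bit and $V\sim\text{Bernoulli}(\alpha)$, drawn independently at each use. Each encoder sees only fair coin flips. The capacity region is $R_1+R_2\le1-H(V)$ with or without feedback, by the cut-set bound and time sharing.

Functions $z_1(x_1)$ and $z_2(x_2)$ satisfy $z_1\oplus z_2=x_1x_2$ on at most three of the four input pairs \cite{CHSH}. So (\ref{e_box}) is not Bell-local for $\alpha<1/4$. For $1/4\le\alpha\le1/2$ it is: with fair bits $G,G_1,G_2$ and $V'\sim\text{Bernoulli}(2\alpha-\frac12)$ as the shared randomness, take
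\[
Z_1=G\oplus G_2x_1,\qquad Z_2=G\oplus G_1x_2\oplus G_1G_2\oplus V'.
\]
Then $Z_1\oplus Z_2\oplus x_1x_2=(x_1\oplus G_1)(x_2\oplus G_2)\oplus V'$ is Bernoulli$(\alpha)$. Thus the gain from feedback is finite for $1/4\le\alpha<1/2$ and infinite for $\alpha<1/4$.

\subsection{Markov channels}
Condition (c) involves every blocklength. The next theorem shows that this cannot be avoided when there is memory.

\begin{theorem}\label{t_undec}
No algorithm takes a two-sender FS-MAC, with rational probabilities, a stationary ergodic Markov state as in (\ref{e_channel}) and time-invariant feedback, and decides whether $\kind=1$. This holds even under the promise that $\kappa\in\{1,\infty\}$.
\end{theorem}
\begin{IEEEproof}
It is undecidable whether a probabilistic finite automaton with rational transitions accepts some word with probability greater than $1/2$ \cite{Paz,GO}. Given an automaton, let $\omega_i$ be i.i.d.\ and uniform on its alphabet together with a marker $\#$. The automaton reads the letters and is restarted after each marker. The current symbol and the state of the automaton form a finite Markov chain. It has a single recurrent class, which is aperiodic, and its stationary version is the channel state. Let $V_i=0$ if $\omega_i=\#$ and the word just ended was accepted. Otherwise let $V_i$ be a fair bit.

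The input $X_l=(s_l,u_l)$ consists of two bits. The channel forms a pair $(B_l',B_l'')$, equal to ($u_l$, a fair bit) if $s_l=0$ and to (a fair bit, $u_l$) if $s_l=1$. It applies (\ref{e_box}) to $(B_1'',B_2'')$ with noise $V_i$. The receiver sees $\omega_i$, $B_1'$, $B_2'$ and both outputs of (\ref{e_box}). Encoder $l$ is fed back $\omega_i$ and the $l$th of those outputs. Taking $s_l=0$ shows that $(1,1)\in\cC^0$.

Suppose that no word is accepted with probability above $1/2$. Given $\omega^n$, the $V_i$ are independent with $\Pr(V_i=1)\in[1/4,1/2]$. This includes the first marker, where we average over the unseen beginning of the word. Let $Q$ consist of $\omega^n$ and the shared randomness that realizes each use of (\ref{e_box}), and let $B_l$ consist of the $n$ pairs $(B_{li}',B_{li}'')$. This is a local model of $W_n$. Its costs are at most $n$, since $H(B_l|Q)\le2n$ and $H(B_l|A_l,Q)=n$. So (c) holds, and $\kappa=\kind=1$.

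Suppose instead that a word $w$ is accepted with probability above $1/2$, and let $n=|w|+2$. Assume (\ref{e_bell}) with deterministic factors. The two encoders' copies of $\omega^n$ agree for every pair of trees, so $\omega^n$ is a function of $Q$. Fix the first $n-1$ inputs, let the last ones be $(1,u_l)$, and condition on $\omega^n=\#w\#$. This gives a Bell-local representation of (\ref{e_box}) with $\alpha<1/4$, which is impossible. By Theorem \ref{t_bell}, $\kappa=\infty$ and $\kind>1$.
\end{IEEEproof}

\subsection{Additive mod-$|\mathcal X|$ MAC}
Let $Y_i=X_{1i}+\dots+X_{Ki}+V_i$ mod $|\mathcal X|$, where the noise is stationary and ergodic with entropy rate $H(\mathcal V)$. Put $C=\log|\mathcal X|-H(\mathcal V)$. By \cite[Theorem 7]{PWC}, the capacity region is $\sum_lR_l\le C$, with or without feedback. Lossless separation is optimal \cite[Theorem 8]{PWC}. With distortion we find the following.

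\begin{theorem}\label{t_add}
For every additive mod-$|\mathcal X|$ MAC with stationary ergodic noise and $C>0$, and for every time-invariant feedback, $\kind=K$.
\end{theorem}
\begin{IEEEproof}
In a $(k,n)$ joint code, $V^n$ and $Y^n$ determine each other given the sources. Hence $I(U_l^k;Y^n)\le n\log|\mathcal X|-H(V^n)\le nC$. Each source can therefore be compressed by itself at rate $nC/k$ with its required distortion, and $\kind\le K$.

For the reverse bound, fix $0<\epsilon<\min\{C,1/2\}$. For large $n$ there is a set $\mathcal T\subset\mathcal X^n$ with $\Pr(V^n\in\mathcal T)\ge1-\epsilon$ and $|\mathcal T|/|\mathcal X|^n\le\alpha=2^{-n(C-\epsilon)}$. Let $L=n\ge K$ and $\ell=\log(1/(L\alpha))>0$.

Let $A_1,\dots,A_K$ be independent and uniform on $\mathcal X^n$, with sum $\bar A$. Put $U_l=(A_l,\Lambda_l)$. The list $\Lambda_l$ contains $\bar A$ at a uniformly random position, together with $L-1$ uniform decoys $\Theta_l$. All positions and decoys are independent. Let $d_l(u_l,\hat u_l)=0$ if $\hat u_l\in\lambda+\mathcal T$ for some entry $\lambda$ of the list, and let $d_l=1$ otherwise. Sending $A_l$ uncoded and setting $\hat U_l=Y^n$ attains $D_l\le\epsilon$ at ratio $n$.

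Consider a source code of length $k$, sum rate $R$ and distortions at most $2\epsilon$. Let $E_l=(A_l^k,M_l)$. The $M_l$ are independent given $\bm A^k$, and $M_l$ depends on $\bm A^k$ only through $(A_l^k,\bar A^k)$. Since $\bar A$ is uniform and independent of $A_l$, Lemma \ref{l_facts}(i) applies to each list, and
\[
\Delta(\bm E)=\sum_lI(M_l;\bar A^k|A_l^k)\le\frac1L\sum_lH(M_l)\le\frac{kR}{L}.
\]
Now $I(A_l^k;\bm A_{-l}^k|\bm M)\le I(E_l;\bm E_{-l})\le\Delta(\bm E)$. Also $I(A_l^k;\bm M|\bm A_{-l}^k)\ge I(\bar A^k;\bm M)$, because $\bar A^k$ is independent of $\bm A_{-l}^k$. Therefore
\begin{equation}\label{e_add}
I(\bm A^k;\bm M)\ge\sum_lI(A_l^k;\bm M)=\sum_l\big[I(A_l^k;\bm M|\bm A_{-l}^k)-I(A_l^k;\bm A_{-l}^k|\bm M)\big]\ge K\,I(\bar A^k;\bm M)-\frac{KkR}{L}.
\end{equation}
Let $\beta_i$ be the probability that $\hat U_{li}\in\bar A_i+\mathcal T$ for some $l$, and let $e_{li}=\E d_l(U_{li},\hat U_{li})$. Then $\hat U_{li}$ matches a decoy with probability at least $1-\beta_i-e_{li}$. By Lemma \ref{l_facts}(ii),
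\[
I(\bar A_i;\bm M)\ge\beta_i\ell-1,\qquad I(\Theta_{li};\bm M)\ge(1-\beta_i-e_{li})\ell-1 .
\]
By independence, $kR\ge I(\bm A^k;\bm M)+\sum_{l,i}I(\Theta_{li};\bm M)$. When we substitute (\ref{e_add}) and the last two bounds, the $\beta_i$ cancel and we obtain
\[
R\,(1+K/n)\ge K(1-2\epsilon)\big(n(C-\epsilon)-\log n\big)-2K .
\]
Dividing by $nC$, and letting $n\to\infty$ and then $\epsilon\to0$, gives $\kind\ge K$.
\end{IEEEproof}

\section{Conclusions and Future Directions}
For FS-MACs with uncontrolled state and time-invariant feedback, the price of separation is the cost of a local model, measured against the capacity region. The existence of such models is Bell locality of the feedback, which also decides whether the gain from feedback is bounded. Individual distortion measures detect every channel on which separation fails, and on the additive MAC they force a loss of exactly $K$.

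Three questions remain. We have not found the value of $\kind$ for a general channel on which it exceeds 1. We have not treated states that are driven by the inputs. Finally, when the feedback lets the encoders signal to each other, one may also allow interactive source codes, and it would be interesting to know the price of separation for that larger architecture.

\begin{thebibliography}{99}
\bibitem{CES} T. M. Cover, A. El Gamal and M. Salehi, ``Multiple access channels with arbitrarily correlated sources,'' {\it IEEE Trans. Inf. Theory}, 1980.
\bibitem{Ray} S. Ray, M. Effros, M. M\'edard, R. Koetter, T. Ho, D. Karger and J. Abounadi, ``On separation, randomness and linearity for network codes over finite fields,'' arXiv:cs/0603022.
\bibitem{LT} A. Lapidoth and S. Tinguely, ``Sending a bivariate Gaussian over a Gaussian MAC,'' arXiv:0901.3314.
\bibitem{GGY} B. G\"uler, D. G\"und\"uz and A. Yener, ``Lossy coding of correlated sources over a multiple access channel: Necessary conditions and separation results,'' arXiv:1612.05225.
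\bibitem{PWC} H. Permuter, T. Weissman and J. Chen, ``New bounds for the capacity region of the finite-state multiple access channel,'' arXiv:0802.1380.
\bibitem{NG} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' {\it IEEE Trans. Inf. Theory}, 2007.
\bibitem{XL} J.-J. Xiao and Z.-Q. Luo, ``Multiterminal source-channel communication over an orthogonal multiple-access channel,'' {\it IEEE Trans. Inf. Theory}, 2007.
\bibitem{Tian} C. Tian, J. Chen, S. Diggavi and S. Shamai, ``Optimality and approximate optimality of source-channel separation in networks,'' arXiv:1004.2648.
\bibitem{KEM} R. Koetter, M. Effros and M. M\'edard, ``A theory of network equivalence,'' Parts I and II, {\it IEEE Trans. Inf. Theory}, 2011 and 2014.
\bibitem{Kurri} G. R. Kurri, V. Ramachandran, S. R. B. Pillai and V. M. Prabhakaran, ``Multiple access channel simulation,'' arXiv:2102.12035.
\bibitem{Nema} A. Nema, S. Sreekumar and M. Berta, ``One-shot multiple access channel simulation,'' arXiv:2410.17198.
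\bibitem{KNR} I. Kremer, N. Nisan and D. Ron, ``On randomized one-round communication complexity,'' {\it Comput. Complexity}, 1999.
\bibitem{Bell} J. S. Bell, ``On the Einstein Podolsky Rosen paradox,'' {\it Physics}, 1964.
\bibitem{Brukner} \v{C}. Brukner, M. \.Zukowski, J.-W. Pan and A. Zeilinger, ``Bell's inequalities and quantum communication complexity,'' {\it Phys. Rev. Lett.}, 2004.
\bibitem{vanDam} W. van Dam, ``Implausible consequences of superstrong nonlocality,'' arXiv:quant-ph/0501159.
\bibitem{GKR} A. Ganor, G. Kol and R. Raz, ``Exponential separation of information and communication,'' in {\it Proc. FOCS}, 2014.
\bibitem{Dueck} G. Dueck, ``The strong converse of the coding theorem for the multiple-access channel,'' {\it J. Combin. Inform. System Sci.}, 1981.
\bibitem{Ahl} R. Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' {\it J. Combin. Inform. System Sci.}, 1982.
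\bibitem{Kramer} G. Kramer, ``Capacity results for the discrete memoryless network,'' {\it IEEE Trans. Inf. Theory}, 2003.
\bibitem{Gal} R. G. Gallager, {\it Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Berger} T. Berger, ``Multiterminal source coding,'' in {\it The Information Theory Approach to Communications}. Springer, 1978.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A unified achievable rate region for a general class of multiterminal source coding systems,'' {\it IEEE Trans. Inf. Theory}, 1980.
\bibitem{CHSH} J. F. Clauser, M. A. Horne, A. Shimony and R. A. Holt, ``Proposed experiment to test local hidden-variable theories,'' {\it Phys. Rev. Lett.}, 1969.
\bibitem{Paz} A. Paz, {\it Introduction to Probabilistic Automata}. Academic Press, 1971.
\bibitem{GO} H. Gimbert and Y. Oualhadj, ``Probabilistic automata on finite words: Decidable and undecidable problems,'' in {\it Proc. ICALP}, 2010.
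\end{thebibliography}
\end{document}
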